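\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Sb}{\mathcal{S}_{\rm b}}
\newcommand{\SI}{\mathcal{S}_{\rm I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\kd}{k_{\rm d}}
\newcommand{\kb}{k_{\rm b}}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\fb}{f_{\rm b}}
\newcommand{\yb}{y_{\rm b}}
\newcommand{\cb}{c_{\rm b}}
\newcommand{\alphab}{\alpha_{\rm b}}
\newcommand{\phib}{\phi_{\rm b}}
\newcommand{\te}{t_{\rm e}}
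\newcommand{\tf}{t_{\rm f}}

\title{\LARGE \bf
Backup Safety Filters at Rest on the Boundary:\\ Relative Degree Four Is Critical
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The backup set method is often applied to a reduced order model, and it is natural to expect that a more detailed model yields a better safety filter.
This paper shows that the relative degree $r$ of the constraint limits how much detail the filter tolerates.
We consider smooth control-affine models, a smooth class-$\mathcal{K}$ function with positive slope at zero, and a boundary rest state where the desired controller pushes outward and the backup controller retreats.
We determine the local closed-loop motion from a cone of initial states that includes all nearby strictly safe rest states.
For ${r=2,3}$, the filter settles onto a smooth control law in finite time.
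For ${r=4}$, its output keeps jumping, and we compute the exponential rate at which the time between jumps changes.
For ${r\geq5}$, this time grows geometrically and the rest state is unstable for every gain, horizon and backup controller, although the filter remains feasible and safe near it.
For ${r\geq4}$, sufficiently accurate discretization and tracking reproduce these motions on finite time intervals.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A vehicle can be modeled at several levels of detail.
A quadrotor, for instance, may be commanded by its velocity, its tilt, its angular rate, its torque or its motor signals.
Each step along this list accounts for more of the physics, and raises the relative degree of a position constraint by one.

Control barrier functions (CBFs)~\cite{ames2017} enforce such constraints by filtering a desired input.
Under input bounds, the {\em backup set method}~\cite{gurriet2020} does so by imposing one CBF inequality at each point of a predicted backup trajectory.
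Molnar and Ames~\cite{molnar2023} run this filter on a reduced order model (ROM), and pay for the neglected dynamics with a safety margin; see also~\cite{vanwijk2024}.
The obvious way to shrink that margin is to move the neglected dynamics into the ROM.
This appears to cost only computation, since the method needs no modification for high relative degree~\cite{chen2021}.
We ask whether that is so: {\em for which ROMs can the backup filter hold the system at rest against the constraint?}

The closest results concern either other filters or other properties.
Filters with a single CBF can create undesired equilibria, limit cycles and unbounded solutions~\cite{reis2021,mestres2025,kiss2026}.
While such a filter is active, however, the barrier follows the stable dynamics chosen by the designer, and instability comes from the remaining internal dynamics~\cite{choi2025,mestres2026}.
For infinitely many constraints, \cite{cohen2026} gives invariance conditions and studies the regularity of the filter under strict feasibility, which fails at boundary rest states when ${r\geq2}$.
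In~\cite{vanwijk2025}, simulations of a double integrator show that the backup filter avoids the boundary oscillations of controller blending.
To our knowledge, the stability of rest states under the backup filter has not been analyzed.

We make three contributions.
First, for smooth nonlinear models with any number of inputs, we classify the local motion near a boundary rest state, under Assumption~\ref{assum:rest} and from the initial states in~(\ref{eq:launch}) (Theorem~\ref{thm:main}).
The quantity ${\dot h+\alpha(h)}$ reaches zero in finite time.
It stays there if ${r\leq3}$ and bounces if ${r\geq4}$, and to leading order each bounce is longer than the previous one by a factor of at least ${\sqrt{(r-2)(r-3)/2}}$.
Hence the rest state is unstable for ${r\geq5}$, even without internal dynamics.
For ${r=4}$ the factor is one, and we compute the correction to it.
Second, we show that the bouncing persists, on finite time intervals, in the limit of fine discretization and accurate tracking by a full order system (Theorem~\ref{thm:tracking}).
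Third, for single-input models, we show that the variant of the filter in~\cite{chen2021} is also unstable for ${r\geq5}$, at nondegenerate equilibria whose active prediction time is short (Theorem~\ref{thm:variant}).

Order thresholds of a similar flavor are known elsewhere.
Optimal trajectories may touch a third order state constraint infinitely often~\cite{robbins1980}, maximally smooth spline collocation diverges for degree four and above~\cite{loscalzo1967}, and the simplest Taylor series predictive controller is unstable above relative degree four~\cite{chen2003}.
We do not use these results, but the last one also rests on a Hurwitz test for a truncated exponential series, like Theorem~\ref{thm:variant}.

\section{SAFETY FILTERING WITH BOUNDED INPUTS}
\label{sec:background}

Let the ROM be:
\begin{equation}
    \dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\U\subset\R^m,
\label{eq:system}
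\end{equation}
where $\U$ is compact and convex, and let ${\S=\{x:h(x)\geq0\}}$ be the safe set.
The functions $f$, $g$, $h$ and, below, $\hb$, $\kb$, $\kd$ are smooth (${C^\infty}$).
We write $L_f$, $L_g$ for Lie derivatives, and use variables as subscripts for partial derivatives.

\subsection{Backup Set Method}

A backup controller ${\kb:\R^n\to\U}$ keeps a backup set ${\Sb=\{x:\hb(x)\geq0\}\subseteq\S}$ forward invariant.
If $\hb$ is vector valued, the conditions on it are read componentwise.
Let $\phib(\theta,x)$ be the flow of ${\fb=f+g\kb}$, assumed to exist up to a horizon ${T>0}$.
With:
\begin{equation}
    y(\theta,x)=h(\phib(\theta,x)),\qquad \yb(x)=\hb(\phib(T,x)),
\end{equation}
the set $\SI$ on which ${\yb\geq0}$ and ${y(\theta,\cdot)\geq0}$, ${\forall\theta\in[0,T]}$, is control invariant~\cite{gurriet2020}.
Define:
\begin{align}
\begin{split}
    c(\theta,x,u)&=y_x(\theta,x)\big(f(x)+g(x)u\big)+\alpha(y(\theta,x)),\\
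    \cb(x,u)&=\nabla\yb(x)\big(f(x)+g(x)u\big)+\alphab(\yb(x)).
\end{split}
\end{align}
Here ${\alpha,\alphab:\R\to\R}$ are smooth, strictly increasing and zero at zero, and ${\gamma=\alpha'(0)>0}$.
This includes the linear functions used in~\cite{molnar2023}.
Given a desired controller $\kd$ and a symmetric positive definite weight $\Gamma$, the {\em backup filter}~\cite{gurriet2020,molnar2023} is:
\begin{align}
\begin{split}
    k(x)=\underset{u\in\U}{\operatorname{argmin}}&\ \ \|u-\kd(x)\|_\Gamma^2\\
    \text{s.t.}&\ \ c(\theta,x,u)\geq0,\ \forall\theta\in[0,T],\\
    &\ \ \cb(x,u)\geq0,
\end{split}
\label{eq:filter}
\end{align}
wherever this problem is feasible.
The closed loop is:
\begin{equation}
    \dot x=f(x)+g(x)k(x).
\label{eq:closedloop}
\end{equation}
As $k$ will turn out to be discontinuous, we specify what we mean by solutions.
Let $\Omega$ be the open set of states where some ${u\in\U}$ makes all inequalities in~(\ref{eq:filter}) strict.

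\begin{definition}
A {\em solution} is an absolutely continuous curve that satisfies~(\ref{eq:closedloop}) almost everywhere.
A {\em weak solution} is a trajectory of~(\ref{eq:system}) with a measurable input ${u(t)\in\U}$ that equals $k(x(t))$ for almost all $t$ such that ${x(t)\in\Omega}$.
\end{definition}

Solutions are weak solutions, but a weak solution may use any admissible input outside $\Omega$.

\subsection{Rest States on the Boundary}

We study a system that is pushed against the constraint, such as a vehicle whose operator steers into a wall.

\begin{assumption}\label{assum:rest}
The pair $(x^*,u^*)$ satisfies ${h(x^*)=0}$, ${f(x^*)+g(x^*)u^*=0}$ and ${u^*\in\operatorname{int}\U}$. Furthermore:

(i) $h$ has relative degree ${r\geq2}$. That is, ${L_gL_f^jh\equiv0}$ near $x^*$ for ${j\leq r-2}$, and ${\beta_0=L_gL_f^{r-1}h(x^*)\neq0}$.

(ii) The backup controller retreats: ${L_{\fb}^rh(x^*)>0}$, ${y(\theta,x^*)>0}$ for ${\theta\in(0,T]}$, and ${\yb(x^*)>0}$.

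(iii) The desired controller pushes outward: ${\Gamma(u^*-\kd(x^*))=\mu^*\beta_0^\top}$ for some ${\mu^*>0}$.
\end{assumption}

For a single input, (iii) is just the sign condition ${\beta_0(\kd(x^*)-u^*)<0}$.
For several inputs it is the optimality condition that gives ${k(x^*)=u^*}$; see Lemma~\ref{lemma:launch}.

The analysis is carried out in terms of ${\dot h+\alpha(h)}$ and its time derivatives:
\begin{align}
\begin{split}
    z_j&=L_f^j\big(L_fh+\alpha(h)\big),\qquad 0\leq j\leq r-2,\\
    v(x,u)&=L_fz_{r-2}(x)+L_gL_f^{r-1}h(x)\,u.
\end{split}
\end{align}
We write ${z=(z_0,\ldots,z_{r-2})}$ and ${z_{r-1}=v}$.
Near $x^*$, every trajectory of~(\ref{eq:system}) satisfies ${\dot z_j=z_{j+1}}$ for ${j\leq r-2}$.
In particular, ${z(x^*)=0}$ and ${v(x^*,u^*)=0}$.
Let $k_0(x)$ be the $\Gamma$-orthogonal projection of $\kd(x)$ onto the hyperplane ${\{u:v(x,u)=0\}}$.
It is smooth near $x^*$, and ${k_0(x^*)=u^*}$ by~(iii).

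Let ${\Z=\{x:z_0(x),\ldots,z_{r-2}(x)\geq0\}}$. The initial states that we consider are the {\em launch states}:
\begin{equation}
    \La=\{x\in\Z:z_0(x)>0\}.
\label{eq:launch}
\end{equation}
They include every rest state near $x^*$ with ${h>0}$, where ${z=(\alpha(h),0,\ldots,0)}$.
The differentials of ${h,L_fh,\ldots,L_f^{r-1}h}$ are independent at $x^*$~\cite{isidori1995}, hence so are those of ${h,z_0,\ldots,z_{r-2}}$.
Thus ${\La\cap\S}$ has interior points arbitrarily close to $x^*$.
For ${r\geq4}$, we call $x$ a {\em contact state} if ${z_0=z_1=0}$ and ${z_2,\ldots,z_{r-2}>0}$.

\section{THE CRITICAL RELATIVE DEGREE}
\label{sec:main}

We first find the optimizer of~(\ref{eq:filter}), then follow it until $z_0$ vanishes, and finally iterate.
Throughout, $o(1)$ refers to the limit in which the (initial) state tends to $x^*$, and the constants in $O(\cdot)$ do not depend on that state.
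The lemmas are proved in the Appendix.

\subsection{The Active Constraint}

Let ${e_j(\theta)=\theta^j/j!}$.
The low order Taylor coefficients of the constraint in the prediction time $\theta$ are the derivatives of $z_0$ in the actual time.

\begin{lemma}\label{lemma:expansion}
For $\theta$ near zero and $x$ near $x^*$:
\begin{equation}
    c(\theta,x,u)=\sum_{j=0}^{r-1}z_je_j(\theta)+\rho(\theta,x,u)e_r(\theta),
\label{eq:expansion}
\end{equation}
where $\rho$ is smooth and affine in $u$, and:
\begin{equation}
    \kappa\triangleq\rho(0,x^*,u^*)=\gamma L_{\fb}^rh(x^*)>0.
\end{equation}
\end{lemma}

The filter lowers ${z_{r-1}=v}$ until~(\ref{eq:expansion}) touches zero.
After rescaling, the resulting shape is close to a convex combination of the trinomials:
\begin{align}
\begin{split}
    p_l(s)&=s^r-\Big(1+\frac1l\Big)s^{r-1}+\frac1l\,s^{r-1-l}\\
    &=(s-1)^2\sum_{i=1}^{l}\frac il\,s^{r-2-l+i},\qquad 1\leq l\leq r-1.
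\end{split}
\label{eq:trinomials}
\end{align}

\begin{lemma}\label{lemma:launch}
There exist ${\theta_0,c_1>0}$ such that the following holds for all ${x\in\Z}$ sufficiently close to $x^*$.
Problem~(\ref{eq:filter}) is feasible, ${k(x)=u^*+o(1)}$ and ${v(x,k(x))\leq0}$.
If ${z(x)=0}$, then ${k(x)=k_0(x)}$.
Otherwise, ${C(\theta)=c(\theta,x,k(x))}$ has exactly one zero ${a=a(x)}$ in $(0,T]$. It satisfies ${a=o(1)}$ and:
\begin{align}
    C(\theta)&\geq c_1\theta^{r-2}(\theta-a)^2,\qquad\forall\theta\in[0,\theta_0],
\label{eq:lower}\\
    \frac{r!\,C(as)}{\kappa a^r}&=p(s)+o(1)\qquad\text{in }C^r([0,2]).
\label{eq:shape}
\end{align}
Here ${p=\sum_lw_lp_l}$ is a convex combination, depending on $x$, with ${w_l=0}$ whenever ${z_{r-1-l}(x)=0}$.
\end{lemma}

In particular, $x^*$ is an equilibrium of~(\ref{eq:closedloop}).

\subsection{Flights}

The key fact is that the touching point hardly moves in absolute time.
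The active prediction time therefore counts down to zero, and $z_0$ traces out the graph of $C$.
We call this piece of the motion a {\em flight}.

\begin{lemma}\label{lemma:flight}
Let $x_0$ be a launch or contact state sufficiently close to $x^*$, with $a$ and $p$ as in Lemma~\ref{lemma:launch}.
There is a solution from $x_0$ on an interval $[0,\tau]$ with ${\tau=a+O(a^2)}$, and it is unique among weak solutions.
Its input is Lipschitz on $[0,\tau)$, ${z_0>0}$ on $(0,\tau)$, and ${z_0=z_1=0}$ at $\tau^-$.
If ${r=2}$, then ${u(\tau^-)=k_0(x(\tau))}$.
Uniformly on $[0,\tau)$:
\begin{align}
    z_j(t)&=\frac{\kappa a^{r-j}}{r!}\big(p^{(j)}(t/a)+o(1)\big),\quad j\leq r-1,
\label{eq:flight}\\
    \dot v(t)&=\dot v(0)+\Big(1+\frac1r\Big)\Lambda t+o(a),
\label{eq:refined}
\end{align}
where the constant $\Lambda$ does not depend on $x_0$.
For ${r=4}$, ${\Lambda=8\kappa\chi}$ with $\chi$ defined in~(\ref{eq:chi}).
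\end{lemma}

For ${r=4}$, set ${\eta_j=L_{\fb}^jh(x^*)}$ and ${\beta_1=L_gL_{\fb}^4h(x^*)}$, and decompose ${\beta_1=\ell\beta_0+\beta_\perp}$ with ${\beta_0\Gamma^{-1}\beta_\perp^\top=0}$. Then:
\begin{equation}
    \chi=\frac18\bigg(\ell-\frac{\eta_5}{5\eta_4}
    -\frac{\mu^*\beta_\perp\Gamma^{-1}\beta_\perp^\top}{4\gamma\eta_4}\bigg).
\label{eq:chi}
\end{equation}
Since ${\fb(x^*)=g(x^*)(\kb(x^*)-u^*)}$, a single input gives ${\ell=\eta_5/\eta_4}$.
In that case $\chi$ depends on the backup flow only:
\begin{equation}
    \chi=\frac{L_{\fb}^5h(x^*)}{10\,L_{\fb}^4h(x^*)}\qquad(m=1).
\label{eq:chi1}
\end{equation}

\subsection{Settling, Bouncing and Instability}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum:rest} hold and ${\varepsilon\in(0,1/2)}$.
There is an open ball $\N$ centered at $x^*$ with the following properties.
From each ${x_0\in\La\cap\S\cap\N}$, system~(\ref{eq:closedloop}) has a unique solution up to its first exit time ${\te\in(0,\infty]}$ from $\N$.
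The first zero $t_1$ of $z_0(x(t))$ satisfies:
\begin{equation}
    \min\{t_1,\te\}=O\Big(\max_{j\leq r-2}z_j(x_0)^{1/(r-j)}\Big).
\label{eq:reaching}
\end{equation}
On $[0,\te)$, problem~(\ref{eq:filter}) is feasible, ${x(t)\in\SI}$, and:

(a) If ${r\leq3}$, then ${z=0}$, ${u=k_0(x)}$ and ${\dot h=-\alpha(h)}$ for ${t\geq t_1}$.
The input is continuous if ${r=2}$. If ${r=3}$, its only discontinuity is a jump at $t_1$.

(b) If ${r\geq4}$, the zeros ${t_1<t_2<\ldots}$ of $z_0$ have no finite accumulation point, and every time interval of length $\varepsilon$ contains one.
With ${t_0=0}$ and ${\tau_i=t_{i+1}-t_i}$, the input jumps at $t_{i+1}$ by at least ${\kappa\tau_i/(4\|\beta_0\|)}$.
The solution is also unique among weak solutions.

(c) If ${r=4}$, then for ${1\leq i\leq j}$:
\begin{equation}
    \Big|\ln\frac{\tau_j}{\tau_i}-\chi\,(t_j-t_i)\Big|\leq\varepsilon\,(1+t_j-t_i).
\label{eq:rate}
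\end{equation}
If ${\chi>0}$, the equilibrium $x^*$ is Lyapunov unstable.

(d) If ${r\geq5}$, then for ${i\geq0}$:
\begin{equation}
    \tau_{i+1}\geq\bigg(\sqrt{\frac{(r-2)(r-3)}{2}}-\varepsilon\bigg)\tau_i,
\label{eq:growth}
\end{equation}
and ${\te\leq\varepsilon}$, however close $x_0$ is to $x^*$.
In particular, $x^*$ is Lyapunov unstable.
\end{theorem}

\begin{proof}
By shrinking $\N$, we make $a$ and the $o(1)$ terms as small as needed, uniformly over all flights that start in $\N$.
The first flight exists by Lemma~\ref{lemma:flight}.
Some weight satisfies ${w_l\geq1/(r-1)}$, so~(\ref{eq:flight}) at ${t=0}$ gives ${a^{r-j}=O(z_j(x_0))}$ for ${j=r-1-l}$. This proves~(\ref{eq:reaching}).

{\em End of a flight.}
By~(\ref{eq:trinomials}), $p$ is the sum of ${(s-1)^2s^{r-2}}$ and ${(s-1)^2}$ times a polynomial with nonnegative coefficients. Hence:
\begin{equation}
    \frac{p^{(j)}(1)}{j!}\geq\binom{r-2}{j-2},\qquad 2\leq j\leq r.
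\label{eq:binomial}
\end{equation}
A flight ends with ${z=0}$ if ${r\leq3}$.
By~(\ref{eq:flight}) and~(\ref{eq:binomial}), it ends at a contact state if ${r\geq4}$.
For ${r\geq3}$, the case ${j=r-1}$ gives ${v(\tau^-)\geq\kappa a(1-2/r+o(1))}$, whereas ${v\leq0}$ at the new state by Lemma~\ref{lemma:launch}.
The input thus jumps by at least ${\kappa\tau/(4\|\beta_0\|)}$.

{\em The case ${r\leq3}$.}
The smooth vector field ${f+gk_0}$ preserves ${z=0}$, where ${k=k_0}$. It therefore continues the solution.
Any other continuation in $\N$ has ${z_0\geq0}$, because ${c(0,x,u)=z_0(x)}$.
If ${r=2}$, Lemma~\ref{lemma:launch} gives ${\dot z_0\leq0}$.
If ${r=3}$, it gives ${\dot z_1\leq0}$ wherever ${z_1\geq0}$, so again ${\dot z_0=z_1\leq0}$.
In both cases ${z\equiv0}$ after $t_1$, and the continuation is unique. This proves~(a).

{\em The case ${r=4}$.}
We concatenate flights.
A flight from a contact state has ${p=p_1=s^2(s-1)^2}$. By~(\ref{eq:flight}), ${z_1=O(a^3)}$ and:
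\begin{equation}
    z_2(0)=\frac{\kappa a^2}{12}+o(a^2),\quad
    \int_0^\tau\!z_0\,{\rm d}t=\frac{\kappa a^5}{720}+o(a^5).
\label{eq:quartic}
\end{equation}
The derivative of ${z_2^2/2-z_1v}$ is ${-z_1\dot v}$, and $z_0$, $z_1$ vanish at both ends of the flight.
Using~(\ref{eq:refined}) and integrating by parts:
\begin{align}
\begin{split}
    \frac{z_2(\tau)^2-z_2(0)^2}{2}&=-\int_0^\tau z_1\dot v\,{\rm d}t\\
    &=\frac{5\Lambda}{4}\int_0^\tau z_0\,{\rm d}t+o(a^5).
\end{split}
\end{align}
With~(\ref{eq:quartic}) and ${\Lambda=8\kappa\chi}$, this yields:
\begin{equation}
    \ln\frac{z_2(\tau)}{z_2(0)}=\big(2\chi+o(1)\big)\tau.
\end{equation}
Summing over flights and using ${\tau_i^2=12z_2(t_i)(1+o(1))/\kappa}$ gives~(\ref{eq:rate}).
So the $\tau_i$ are bounded below on bounded time intervals, and the flights cover $[0,\te)$.
If ${\chi>0}$, apply the result with ${\varepsilon<\chi}$.
As ${\tau_j<\varepsilon}$, (\ref{eq:rate}) forces ${\te<\infty}$ for every $x_0$, which proves instability.

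{\em The case ${r\geq5}$.}
Let $a$ and $a'$ belong to consecutive flights.
We evaluate $z_{r-2}$ at their common contact state in two ways.
The end of the first flight gives, by~(\ref{eq:flight}) and~(\ref{eq:binomial}):
\begin{equation}
    z_{r-2}\geq\frac{\kappa a^2}{r(r-1)}\bigg(\binom{r-2}{2}+o(1)\bigg).
\end{equation}
In the polynomial of the second flight, the coefficient of $s^{r-2}$ is ${w_1\leq1}$. Its start therefore gives:
\begin{equation}
    z_{r-2}\leq\frac{\kappa a'^2}{r(r-1)}\big(1+o(1)\big).
\end{equation}
These two bounds imply~(\ref{eq:growth}).
The factor there exceeds $6/5$, and we may assume that flights starting in $\N$ last at most $\varepsilon/6$.
So only finitely many start before $\te$, and together they last at most $\varepsilon$.
This completes (b), (c) and~(d).

{\em Safety.}
We have ${c(\theta,x_0,\kb(x_0))=y_\theta+\alpha(y)}$ and ${v(x^*,\kb(x^*))=L_{\fb}^rh(x^*)>0}$.
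By~(\ref{eq:expansion}), ${y_\theta+\alpha(y)\geq0}$ on a fixed short interval of ${\theta\geq0}$, so ${y(\theta,x_0)\geq0}$ there.
Assumption~\ref{assum:rest}(ii) and continuity take care of the other $\theta$ and of $\yb$. Thus ${x_0\in\SI}$.
Along the solution, the constraints read ${\dot y\geq-\alpha(y)}$ for each fixed $\theta$, and likewise for $\yb$. Hence ${x(t)\in\SI}$.
\end{proof}

\begin{remark}
Part~(d) does not involve $\alpha$, $T$, $\Gamma$ or $\kb$, so no tuning within our assumptions removes the instability.
Part~(b) shows that even ${r=4}$ with ${\chi<0}$ has a cost: the total variation of the input grows at least linearly in time while the state is in $\N$.
In contrast, if ${r=n\leq3}$, then $(h,z)$ are local coordinates, and by~(a) the solution converges to $x^*$ when $x_0$ is close enough.
\end{remark}

\begin{example}[Chain of integrators]\label{ex:chain}
Let ${h^{(r)}=u\in[-1,1]}$ with ${x=(h,\ldots,h^{(r-1)})}$, ${\kd\equiv-1}$, ${\kb\equiv1}$ and ${\alpha(y)=\gamma y}$, and let $\Sb$ be the nonnegative orthant.
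Assumption~\ref{assum:rest} holds at the origin.
Here ${\rho\equiv\gamma}$, and the proofs of Lemmas~\ref{lemma:launch} and~\ref{lemma:flight} give ${\tau=a}$, (\ref{eq:shape}) and~(\ref{eq:flight}) without error terms.
Release the system from rest at a small distance $h_0$.
The first flight has ${p=p_{r-1}}$ and lasts ${((r-1)\,r!\,h_0)^{1/r}}$.

For ${r=4}$, each later flight is:
\begin{equation}
    z_0(t)=\frac{\gamma}{24}\,t^2(\tau-t)^2,\qquad\tau=(288h_0)^{1/4},
\end{equation}
with $t$ measured from its start.
The input jumps by $\gamma\tau$ once per period forever.
Since ${\dot h+\gamma h=z_0}$, the distance converges to a periodic oscillation with mean ${\tau^4/720=2h_0/5}$.
Neither the period nor the mean depends on the gain.

The example also shows that~(d) needs a restriction on the initial state.
If $r$ is a multiple of four, the Bernoulli polynomial $B_r$ satisfies ${B_r(s)\geq B_r(0)}$ for ${s\geq0}$, and ${B_r^{(j)}(1)=B_r^{(j)}(0)}$ for ${j\leq r-2}$.
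Repeating ${z_0(t)=\gamma\tau^r(B_r(t/\tau)-B_r(0))/r!}$ with a small period $\tau$ thus gives periodic solutions arbitrarily near the origin.
\end{example}

\section{CONSEQUENCES FOR REDUCED ORDER MODELS}
\label{sec:ROM}

In practice, (\ref{eq:filter}) is solved approximately and its output is tracked by a full order system (FOS).
One might hope that this averages out the jumps, or that another version of the filter behaves differently.
We examine these two possibilities.

\subsection{Discretization and Tracking}

As in~\cite{molnar2023}, we represent the FOS by a discrepancy $d$ added to the ROM.
Consider a sequence of implementations:
\begin{equation}
    \dot x_i=f(x_i)+g(x_i)k_i(x_i)+d_i(t),
\label{eq:implemented}
\end{equation}
with integrable $d_i$ and Borel measurable ${k_i:\R^n\to\U}$.
We call the $k_i$ {\em consistent} if ${\xi_i\to\xi\in\Omega}$ implies ${k_i(\xi_i)\to k(\xi)}$.

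This covers the relaxed input-to-state safe filter of~\cite{molnar2023}.
That filter keeps a grid of values of $\theta$, tightens each constraint by $\sigma$ times a squared gradient norm, and adds slack variables with quadratic penalties.
Let the mesh size and $\sigma$ tend to zero and the penalty weights to infinity.
An input that is strictly feasible at $\xi$ is eventually feasible at $\xi_i$ with zero slack.
So the optimal slacks tend to zero, and each limit point of $k_i(\xi_i)$ is feasible at $\xi$ and costs no more than any strictly feasible input.
By convexity, such inputs are dense in the feasible set. Hence the limit point is $k(\xi)$.

\begin{theorem}\label{thm:tracking}
Let ${r\geq4}$, let $x$ be a solution from Theorem~\ref{thm:main}, and let ${\tf\leq\te}$ be finite.
Let $x_i$ solve~(\ref{eq:implemented}) on $[0,\tf]$ with consistent $k_i$, ${x_i(0)\to x(0)}$ and:
\begin{equation}
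    \max_{t\in[0,\tf]}\Big\|\int_0^td_i(t')\,{\rm d}t'\Big\|\to0.
\label{eq:discrepancy}
\end{equation}
Then ${x_i\to x}$ uniformly on $[0,\tf]$.
In particular, if ${r\geq5}$ and ${\tf=\te}$, then for all large $i$ the distance of $x_i$ from $x^*$ exceeds half the radius of $\N$ within time $\varepsilon$.
\end{theorem}

\begin{proof}
Take an open ball ${\mathcal{B}\supset\overline{\N}}$. Stop $x_i$ at the time $t_i'$ when it leaves $\mathcal{B}$, or at ${t_i'=\tf}$ if it does not.
The stopped curves ${x_i-\int_0^td_i}$ have a common Lipschitz constant.
So each subsequence has a further subsequence along which ${t_i'\to t'}$, the stopped $x_i$ converge uniformly to some $\bar x$, and their inputs converge weakly in $L^2$ to some $\bar u$.
As $\U$ is closed and convex, $\bar u$ takes values in $\U$.
As~(\ref{eq:system}) is affine in the input, $(\bar x,\bar u)$ solves it on $[0,t']$.
At times when ${\bar x(t)\in\Omega}$, the inputs converge pointwise to $k(\bar x(t))$.
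Thus $\bar x$ is a weak solution, and ${\bar x=x}$ on $[0,t']$ by Theorem~\ref{thm:main}(b).
Since ${x(t')\in\mathcal{B}}$, we have ${t_i'=\tf}$ for large $i$.
The limit does not depend on the subsequence, which proves convergence.
The last claim follows from Theorem~\ref{thm:main}(d).
\end{proof}

\begin{remark}
Condition~(\ref{eq:discrepancy}) holds under the tracking bound ${\|d\|\leq A{\rm e}^{-\lambda t}}$ of~\cite{molnar2023} when ${A/\lambda\to0}$.
The proof uses it only while ${x_i\in\mathcal{B}}$.
It therefore also covers an actuator ${\dot u_{\rm a}=\lambda(u-u_{\rm a})}$, ${u_{\rm a}(0)\in\U}$, as ${\lambda\to\infty}$: there ${d=-g(x)\dot u_{\rm a}/\lambda}$, whose integral is $O(1/\lambda)$ by integration by parts.
Note the order of the limits. The initial state is fixed first, and we make no claim about a fixed grid at arbitrarily small scales.
\end{remark}

\begin{remark}
These results do not contradict the safety theorems of~\cite{molnar2023}.
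Those theorems concern locally Lipschitz controllers, however, and the optimizer~(\ref{eq:filter}) is not one near $x^*$ for any ${r\geq2}$.
Indeed, at states with ${z=(z_0,0,\ldots,0)}$, (\ref{eq:shape}) shows that $|v|$ is of order $z_0^{1/r}$.
The unicycle ROM of~\cite{molnar2023} is kinematic and is not allowed to stop, so it lies outside Assumption~\ref{assum:rest}.
\end{remark}

\subsection{An Alternative Form of the Filter}

The filter of~\cite{chen2021} differentiates the prediction at a fixed absolute time.
This replaces $c$ in~(\ref{eq:filter}) by:
\begin{equation}
    c-y_\theta=b(\theta,x)\big(u-\kb(x)\big)+\alpha(y(\theta,x)),
\label{eq:variant}
\end{equation}
where ${b=y_xg}$.
The system then stops short of the boundary.
In Example~\ref{ex:chain} with large $\gamma$, it has an equilibrium at distance ${\bar\theta^r/((r-1)\,r!)}$, where only the constraint at ${\bar\theta=(r-1)/\gamma}$ is active, and nondegenerately so.
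The filter is smooth near such an equilibrium, yet the same threshold appears.

\begin{theorem}\label{thm:variant}
Let ${m=1}$, and let Assumption~\ref{assum:rest}(i) hold with ${r\geq5}$.
There is ${\delta\in(0,T)}$, independent of $\alpha$, $\alphab$, $\kd$ and $\Gamma$, with the following property.
Let $\bar x$ be an equilibrium under the filter with constraints~(\ref{eq:variant}), such that ${\|\bar x-x^*\|<\delta}$ and its input $\bar u$ satisfies ${\bar u\in\operatorname{int}\U}$, ${\bar u\neq\kd(\bar x)}$.
Suppose that the only active constraint is one with ${\bar\theta\in(0,\delta)}$, and that the second derivative of~(\ref{eq:variant}) in $\theta$ is positive there.
Then the closed-loop Jacobian at $\bar x$ has an eigenvalue with positive real part.
\end{theorem}

\begin{proof}
By the relative degree, ${b=e_{r-1}(\theta)\beta(\theta,x)}$ with $\beta$ smooth and ${\beta(0,x^*)=\beta_0}$. We may take ${\beta_0>0}$.
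Near $\bar x$ the filter equals ${\kb-\min_\theta\alpha(y)/b}$, where the minimum is taken near $\bar\theta$ and is nondegenerate.
So it is smooth, and at $(\bar\theta,\bar x)$:
\begin{equation}
    \nabla k=\nabla\kb-\frac{\alpha'(y)}{b}\,y_x+\frac{\alpha(y)}{b}\,\frac{b_x}{b}.
\end{equation}
The active constraint gives ${\alpha(y)=b(\kb-\bar u)}$, and the equilibrium condition gives ${y_\theta=y_x\fb=b(\kb-\bar u)}$.
This quantity is nonzero, for otherwise $\bar x$ would be an equilibrium of $\fb$ and all $\theta$ would be active.
Stationarity in $\theta$ thus reduces to ${\alpha'(y)=b_\theta/b=(r-1)/\bar\theta+O(1)}$, which eliminates $\alpha$.
With ${\bar\beta=\beta(0,\bar x)}$:
\begin{equation}
    \nabla k=-\frac{(r-1)(r-1)!}{\bar\beta\,\bar\theta^r}\big(1+O(\bar\theta)\big)y_x+O(1).
\end{equation}
Let $A$ be the Jacobian of ${f+g\bar u}$ at $\bar x$. It is bounded because $\U$ is compact.
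As $\bar x$ is an equilibrium, ${y_x=\sum_{j<r}e_j(\bar\theta)\nabla h\,A^j+O(\bar\theta^r)}$.
Moreover, ${\nabla h\,A^jg}$ is zero for ${j\leq r-2}$ and equals $\bar\beta$ for ${j=r-1}$.
Put ${s=\zeta/\bar\theta}$, with $\zeta$ in a compact subset of ${\mathbb{C}\setminus\{0\}}$.
The Neumann series gives ${(sI-A)^{-1}g=O(\bar\theta)}$ and:
\begin{equation}
    \nabla h\,A^j(sI-A)^{-1}g=\bar\beta s^{j-r}+O(\bar\theta^{r-j+1}),\quad j<r.
\end{equation}
Consequently:
\begin{align}
\begin{split}
    \frac{\det(sI-A-g\nabla k)}{\det(sI-A)}&=1-\nabla k\,(sI-A)^{-1}g\\
    &=\zeta^{-r}q_r(\zeta)+O(\bar\theta),
\end{split}
\label{eq:determinant}
\end{align}
where:
\begin{equation}
    q_r(\zeta)=\zeta^r+(r-1)(r-1)!\sum_{j=0}^{r-1}\frac{\zeta^j}{j!}.
\end{equation}
Write ${q_r=\zeta^r+a_1\zeta^{r-1}+\ldots}$, so that ${a_1=r-1}$ and ${a_{j+1}=(r-j)a_j}$.
The third Hurwitz determinant is:
\begin{multline}
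    a_3(a_1a_2-a_3)-a_1(a_1a_4-a_5)\\
    =2(r-1)^3(r-2)(4-r)<0.
\end{multline}
By continuity, it would be nonnegative if all roots had nonpositive real part.
So $q_r$ has a root with positive real part, and by Rouch\'e's theorem so does~(\ref{eq:determinant}) when $\delta$ is small.
\end{proof}

\begin{remark}
The polynomials $q_2$ and $q_3$ are Hurwitz, while ${q_4=(\zeta^2+6)(\zeta^2+3\zeta+3)}$ has a pair of imaginary roots.
Thus ${r=4}$ is again exactly marginal at leading order.
\end{remark}

\begin{example}[Quadrotor near a wall]
A planar quadrotor at constant altitude obeys:
\begin{equation}
    \ddot h=g_0\tan\vartheta,\qquad J\ddot\vartheta=M,\qquad\dot M=\lambda(M_{\rm c}-M),
\end{equation}
with distance $h$ from the wall, tilt $\vartheta$, gravity $g_0$, inertia $J$, torque $M$ and torque command $M_{\rm c}$.
Taking $\tan\vartheta$, $\dot\vartheta$, $M$ or $M_{\rm c}$ as the input gives ROMs with ${r=n=2,3,4,5}$.
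Suppose that hovering at the wall satisfies Assumption~\ref{assum:rest}, and start from a nearby hover with ${h>0}$.
The first two ROMs converge to the wall with at most one jump in the input.
For the third, the torque keeps jumping, and~(\ref{eq:chi1}) gives:
\begin{equation}
    \chi=\frac{1}{10J}\,\frac{\partial\kb}{\partial\dot\vartheta}(x^*).
\end{equation}
The flights thus shorten at one tenth of the rate with which the backup controller damps $\dot\vartheta$, and ${\chi=0}$ if that controller is saturated near $x^*$.
For the fourth ROM, which is the exact model, the hover is unstable.
\end{example}

\section{CONCLUSIONS}
\label{sec:concl}

We determined how the backup filter moves a smooth system that is released near a rest state on the boundary.
Relative degree four separates settling from geometrically growing bounces, and accurate implementations reproduce the bounces.
This gives a reason for using ROMs that is unrelated to computation or to missing model data.
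When a detailed model is required, Theorem~\ref{thm:main}(a) suggests first lowering the relative degree of $h$ to two or three, for example by the high order CBF construction~\cite{xiao2019}.
Our analysis is local. It leaves open where the unstable motions end up, and what happens for class-$\mathcal{K}$ functions with zero or infinite slope at the origin.

\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lemma:expansion}]
For ${j\leq r-1}$, the relative degree gives ${L_{\fb}^jh=L_f^jh}$ and ${L_{\fb}^j(\alpha\circ h)=L_f^j(\alpha\circ h)}$. Hence:
\begin{equation}
    \frac{\partial^jc}{\partial\theta^j}\Big|_{\theta=0}
    =\nabla(L_f^jh)(f+gu)+L_f^j(\alpha\circ h)=z_j,
\end{equation}
and Taylor's formula with integral remainder yields~(\ref{eq:expansion}).
At $(x^*,u^*)$ it becomes ${\rho\,e_r=\alpha(y(\theta,x^*))}$, which gives the value of $\kappa$.
\end{proof}

For the next two proofs, we normalize the constraint for ${\theta>0}$:
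\begin{equation}
    \hat c\triangleq\frac{c}{e_{r-1}(\theta)}=\sum_{l=1}^{r-1}A_l\theta^{-l}+v+R(\theta),
\label{eq:normalized}
\end{equation}
where ${A_l=(r-1)!\,z_{r-1-l}/(r-1-l)!}$ and ${R(\theta)=\theta\rho(\theta,x,u)/r}$.
Its gradient in $u$ is ${\beta(\theta,x)=L_gL_f^{r-1}h(x)+\theta\rho_u/r}$.
At $(x^*,u^*)$ we have ${R'(0)=\kappa/r}$, ${\cb>0}$, and ${c=\alpha(y)>0}$ for ${\theta\in(0,T]}$.
Also, ${v(x^*,\kd(x^*))=-\mu^*\beta_0\Gamma^{-1}\beta_0^\top<0}$.
We can therefore fix a small ${\theta_0\in(0,T)}$, and then a small open neighborhood $\W$ of $(x^*,u^*)$, such that on $\W$:
\begin{itemize}
\item ${u\in\operatorname{int}\U}$, ${u\neq\kd(x)}$ and ${v(x,\kd(x))<0}$;
\item ${\cb>0}$, and ${c>0}$ for ${\theta\in[\theta_0/2,T]}$;
\item for ${|\theta|\leq\theta_0}$, (\ref{eq:expansion}) holds, ${R'\geq\kappa/(2r)}$, ${\theta_0|R''|\leq\kappa/(2r)}$ and ${\beta(0,x)\Gamma^{-1}\beta(\theta,x)^\top>0}$.
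\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lemma:launch}]
For ${x\in\Z}$ we have ${A_l\geq0}$, and ${R>0}$ on $(0,\theta_0]$.
So $k_0(x)$, which has ${v=0}$, is feasible.
If ${z=0}$, letting ${\theta\downarrow0}$ in~(\ref{eq:normalized}) shows that every feasible input has ${v\geq0}$.
As $k_0(x)$ is the closest point to $\kd(x)$ in this half-space, ${k(x)=k_0(x)}$. In particular, ${k(x^*)=u^*}$.
When ${x\to x^*}$ in $\Z$, each limit point of $k(x)$ is feasible at $x^*$, and by comparison with $k_0(x)$ it costs no more than $u^*$.
Thus ${k(x)\to u^*}$.

Let ${z\neq0}$ and ${u=k(x)}$.
Then ${\hat c\to\infty}$ as ${\theta\downarrow0}$, uniformly over $\U$.
If $\hat c$ had no zero in $(0,\theta_0]$, then $u$ would be interior to the feasible set and hence equal to $\kd(x)$, which is excluded on $\W$.
So there is a zero ${a\in(0,\theta_0/2)}$, and~(\ref{eq:normalized}) gives ${v<0}$.
Moreover, ${a=o(1)}$, since ${c(\theta,x^*,u^*)>0}$ for ${\theta>0}$.

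The zero $a$ is a minimum, so ${\hat c_\theta(a)=0}$.
This says that the nonnegative numbers ${w_l=lA_la^{-l-1}/R'(a)}$ sum to one.
Using ${\hat c(a)=0}$ to eliminate $v$, we get:
\begin{align}
\begin{split}
    \hat c(as)={}&aR'(a)\sum_lw_l\Big(\frac{s^{-l}-1}{l}+s-1\Big)\\
    &+R(as)-R(a)-aR'(a)(s-1).
\end{split}
\label{eq:decomposition}
\end{align}
By Bernoulli's inequality, ${(s^{-l}-1)/l\geq s^{-1}-1}$, so each bracket is at least ${(s-1)^2/s}$.
With ${\theta=as\leq\theta_0}$, the second line is at least ${-\kappa(\theta-a)^2/(4r\theta_0)}$.
Therefore ${\hat c(\theta)\geq\kappa(\theta-a)^2/(4r\theta)}$, which proves~(\ref{eq:lower}) and the uniqueness of $a$.
Finally, $s^{r-1}$ times the $l$-th bracket is $p_l(s)$, the second line is $O(a^2)$ in ${C^r([0,2])}$, and ${R'(a)=\kappa/r+o(1)}$.
Multiplying~(\ref{eq:decomposition}) by $e_{r-1}(as)$ gives~(\ref{eq:shape}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:flight}]
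{\em Step 1: local existence and uniqueness.}
We use the local reduction of semi-infinite programming~\cite{hettich1993}.
Call a feasible state $x$ {\em regular} if:
\begin{itemize}
\item ${(x,k(x))\in\W}$;
\item $c(\cdot,x,k(x))$ has exactly one zero $\hat\theta$ in $(0,T]$, and ${c_{\theta\theta}>0}$ there;
\item ${z_0(x)>0}$, or $x$ is a contact state.
\end{itemize}
By Lemma~\ref{lemma:launch}, $x_0$ is regular.
At a regular state, ${\hat c\to\infty}$ as ${\theta\downarrow0}$.
So every direction $\Delta u$ with ${\beta(\hat\theta,x)\Delta u>0}$ is a feasible direction at ${u=k(x)}$.
This shows that ${x\in\Omega}$ if ${z_0(x)>0}$, and that:
\begin{equation}
    \Gamma(u-\kd(x))=\mu\,\beta(\hat\theta,x)^\top,\qquad\mu>0.
\label{eq:KKT}
\end{equation}
Conversely, by convexity, a feasible input that satisfies~(\ref{eq:KKT}) at an active $\hat\theta$ is the optimizer.
On $\W$, the multiplier $\mu$ is determined by $(\hat\theta,x,v)$.
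Hence~(\ref{eq:KKT}) can be written as ${u=\hat u(\hat\theta,x,v)}$, where $\hat u$ is smooth, also at ${\hat\theta=0}$, and ${\hat u(0,x,0)=k_0(x)}$.

Near a regular state, let $\psi(x,u)$ be the minimum of $\hat c$ over $\theta$ near $\hat\theta$.
It is smooth and concave in $u$, with ${\psi_u=\beta\neq0}$.
Consider the equations ${\psi=0}$, ${\Gamma(u-\kd)=\mu\psi_u^\top}$.
Their Jacobian in $(u,\mu)$ is invertible, because ${\Gamma-\mu\psi_{uu}}$ is positive definite.
They thus define a smooth local feedback ${u=\tilde k(x)}$.
By continuity, the constraints away from $\hat\theta$ and from ${\theta=0}$ stay strict.
If ${z_0>0}$ at the given state, so do those near ${\theta=0}$.
Near a contact state, ${c=z_0+z_1\theta+\theta^2(z_2/2+O(\theta))}$, so they are strict provided that ${z_0,z_1>0}$.
All these nearby states are therefore regular, lie in $\Omega$, and have ${k=\tilde k}$.

Every trajectory of~(\ref{eq:system}) from a contact state has ${z_0,z_1>0}$ for small ${t>0}$, since ${z_2>0}$.
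So from any regular state, the flow of ${f+g\tilde k}$ is locally a solution, and it is the only weak solution.
Let $[0,\tau)$ be the maximal interval on which the solution from $x_0$ continues through regular states, with ${z_0>0}$ for ${t>0}$.
On it, $u(t)$ and $\hat\theta(t)$ are smooth.

{\em Step 2: motion of the active constraint.}
Pass to the absolute time ${s=t+\theta}$, and set:
\begin{equation}
    \bar c(t,s)=c(s-t,x(t),u(t)),\qquad\hat s(t)=t+\hat\theta(t).
\end{equation}
When~(\ref{eq:expansion}) is differentiated, the terms of order below ${r-1}$ cancel because ${\dot z_j=z_{j+1}}$. What remains is:
\begin{align}
\begin{split}
    \bar c_t(t,s)&=e_{r-1}(\theta)\,G(t,\theta),\qquad\theta=s-t,\\
    G&=\dot v-\rho+\frac\theta r\big(\rho_x\dot x+\rho_u\dot u-\rho_\theta\big).
\end{split}
\label{eq:transport}
\end{align}
Differentiating ${\bar c(t,\hat s)=\bar c_s(t,\hat s)=0}$ in $t$ gives:
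\begin{equation}
    G(t,\hat\theta)=0,\qquad
    \dot{\hat s}=-\frac{e_{r-1}(\hat\theta)\,G_\theta(t,\hat\theta)}{\bar c_{ss}(t,\hat s)}.
\label{eq:active}
\end{equation}

{\em Step 3: a priori bounds.}
By~(\ref{eq:shape}) and ${p''(1)\geq2}$, there are constants ${\delta\in(0,1/2)}$ and ${c_2>0}$ such that ${\bar c_{ss}(0,s)\geq2c_2a^{r-2}}$ on ${\mathcal{I}=[a-\delta a,a+\delta a]}$.
Consider an initial time interval on which:
\begin{align}
\begin{split}
    &|\hat s-a|\leq\delta a/2,\qquad\|u-u(0)\|\leq\sqrt a,\\
    &\bar c_{ss}\geq c_2a^{r-2}\ \text{ on }\mathcal{I}.
\end{split}
\label{eq:bootstrap}
\end{align}
There ${t,\hat\theta\leq2a}$ and ${x=x_0+O(a)}$.
By~(\ref{eq:active}), both ${\dot v-\rho(\hat\theta,x,u)}$ and $\dot{\hat s}$ are ${O(a)(1+\|\dot u\|)}$.
On the other hand, ${u=\hat u(\hat\theta,x,v)}$ gives ${\|\dot u\|=O(1+|\dot v|+|\dot{\hat s}|)}$.
For small $a$, it follows that:
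\begin{equation}
    \dot u=O(1),\qquad\dot{\hat s}=O(a),\qquad\dot v=\kappa+o(1).
\label{eq:bounds}
\end{equation}
Hence ${G_\theta,G_{\theta\theta}=O(1)}$ and ${G(t,s-t)=O(|s-\hat s|)}$.
By~(\ref{eq:transport}), ${\bar c_{sst}=O(a^{r-2})}$ on $\mathcal{I}$.
So $\hat s$, $u$ and $\bar c_{ss}$ change by $O(a^2)$, $O(a)$ and $O(a^{r-1})$, respectively.
For small $a$, the inequalities~(\ref{eq:bootstrap}) are therefore strict, and they persist on all of $[0,\tau)$.

{\em Step 4: no other constraint becomes active.}
On $\mathcal{I}$, the function $\bar c(t,\cdot)$ is uniformly convex and vanishes only at $\hat s$.
For ${s\in[t,\theta_0]\setminus\mathcal{I}}$, both $s$ and ${|s-\hat s|}$ are ${O(|s-a|)}$.
Integrating~(\ref{eq:transport}) over a time of at most $2a$ gives:
\begin{equation}
    |\bar c(t,s)-\bar c(0,s)|=O(a)\,s^{r-2}(s-a)^2.
\end{equation}
By~(\ref{eq:lower}), ${\bar c(t,s)\geq c_1s^{r-2}(s-a)^2/2}$ for these $s$.
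Values ${s>\theta_0}$ have ${\theta\geq\theta_0/2}$, where the constraints are strict on $\W$.

By~(\ref{eq:bounds}), $x$, $u$ and $\hat\theta$ have limits at $\tau$. The limits lie in $\W$ and satisfy these estimates and~(\ref{eq:KKT}).
If ${\hat\theta(\tau^-)>0}$, then $x(\tau)$ would be regular with ${z_0=\bar c(\tau,\tau)>0}$, contradicting maximality.
So ${\hat\theta(\tau^-)=0}$ and ${\tau=\hat s(\tau^-)=a+O(a^2)}$.
In the limit, ${c=c_\theta=0}$ at ${\theta=0}$, that is, ${z_0=z_1=0}$.
For ${r=2}$ this means ${v=0}$, so ${u(\tau^-)=k_0(x(\tau))}$.

{\em Step 5: asymptotics.}
By~(\ref{eq:expansion}), $z_0(t)$ and $C(t)$ have the same derivatives at zero up to order ${r-1}$.
Their $r$-th derivatives are both ${\kappa+o(1)}$.
Thus~(\ref{eq:shape}) implies~(\ref{eq:flight}).

Since ${\dot{\hat\theta}=-1+O(a)}$ and ${\dot x=o(1)}$, we have ${\dot u=\nu+o(1)}$, where ${\nu=\kappa\hat u_v-\hat u_\theta}$ is evaluated at $(0,x^*,0)$.
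Put ${\Lambda=\rho_u\nu-\rho_\theta}$, evaluated at $(0,x^*,u^*)$.
Then $\rho(\hat\theta,x,u)$ has time derivative ${\Lambda+o(1)}$, and ${G(t,\hat\theta)=0}$ reads:
\begin{equation}
    \dot v=\rho(\hat\theta,x,u)-\frac{a-t}{r}\,\Lambda+o(a).
\end{equation}
This proves~(\ref{eq:refined}).

Finally, let ${r=4}$. At $(0,x^*,u^*)$ we have ${\rho_u=\beta_1}$ and ${\beta_\theta=\beta_1/4}$.
From ${\rho\,e_4=\alpha(y(\theta,x^*))}$, we get ${\kappa=\gamma\eta_4}$ and ${\rho_\theta=\gamma\eta_5/5}$.
Differentiating~(\ref{eq:KKT}) shows that ${\nu=\Gamma^{-1}(\mu'\beta_0-\mu^*\beta_1/4)^\top}$ for some scalar $\mu'$, while ${\beta_0\nu=\kappa}$. Hence:
\begin{equation}
    \Lambda=\ell\kappa-\frac{\mu^*}{4}\beta_\perp\Gamma^{-1}\beta_\perp^\top-\frac{\gamma\eta_5}{5}=8\kappa\chi.
\end{equation}
\end{proof}

\end{document}
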